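\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}

\newcommand{\rev}{\mathsf{Rev}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\tbD}{\widetilde{\mathbf{D}}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\KL}{\mathrm{KL}}

\title{\bf Learning Posted Prices for Unit-Demand and Matroid Buyers:\\ Sharp Rates and Non-Adaptive Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

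\begin{abstract}
Teng and Wang showed that $\eps$-optimal item prices for a unit-demand buyer with $n$ independent values in $[0,1]$ can be learned from $\widetilde O(n/\eps^2)$ samples, or from $O(n^2\log^9(n/\eps)/\eps^3)$ adaptive pricing queries. We strengthen both results. For a buyer constrained by any matroid of rank $k$, we show that $O(nk/\eps^2)$ samples suffice, which is optimal for every $k$. For the same buyer, $O(n^2k^2\log(k/\eps)/\eps^3)$ pricing queries suffice even if all of them are fixed in advance. This is optimal among non-adaptive learners when $k\ge\log_2(1/\eps)$ or $n=O(k)$. For a unit-demand buyer, an adaptive learner needs only $O(n^2/\eps^3)$ queries, with no logarithmic factor.
\end{abstract}

\section{Introduction}

Posting one price per item is the most familiar way to sell several items. For a unit-demand buyer with independent values, it also earns a constant fraction of the optimal revenue \cite{CHK07,CMS15}. Good prices depend on the value distribution, however, and a seller has to learn about this distribution from data.

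We consider a seller with $n$ items and one buyer, whose values $\bv$ are drawn from an unknown product distribution $\bD=D_1\times\cdots\times D_n$ on $[0,1]^n$. The buyer is additive subject to a known matroid of rank at most $k$. Facing prices $\bp$, the buyer takes an independent set $S$ maximizing $\sum_{i\in S}(v_i-p_i)$. We call this a \emph{rank-$k$ buyer}. The class is standard in multi-item mechanism design (see, e.g., \cite{CM16}). It contains unit-demand buyers ($k=1$), additive buyers ($k=n$), and $k$-demand buyers, who may take any $k$ items. Prices are \emph{$\eps$-optimal} if their expected revenue is within an additive $\eps$ of that of the best item pricing.

There are two usual ways to access $\bD$. A \emph{sample} \cite{CR14} reveals a full vector $\bv\sim\bD$. A \emph{pricing query} \cite{PSTW23,TW25} names an item $i$ and a price $t$, and reveals only $\one[v_i\ge t]$ for a fresh $v_i\sim D_i$. Teng and Wang \cite{TW25} studied both models for a unit-demand buyer. With failure probability $\delta$ and $\Lambda=\log(n/(\eps\delta))$, they learn $\eps$-optimal prices from $O(n\Lambda^4\log^2\Lambda/\eps^2)$ samples, or from $O(n^2\Lambda^9/\eps^3)$ queries chosen by successive binary searches. They also give an $\Omega(n/\eps^2)$ lower bound for samples, and an $\Omega(n^2/\eps^3)$ query lower bound for an ex-ante relaxation, which they conjecture extends to the original problem.

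\subsection{Our Results}

Throughout, $1\le k\le n$ and $\eps,\delta\in(0,1/10]$, and all hidden constants are absolute. The lower bounds assume that $\eps$ is below an absolute constant. Our first theorem determines the sample complexity for every rank.

\begin{Theorem}\label{thm:sample}
For any rank-$k$ buyer,
\[
O\Big(\frac{k\,(n+\log(1/\delta))}{\eps^2}\Big)
\]
samples suffice to learn $\eps$-optimal prices with probability $1-\delta$. For every $n\ge2$ and every $k$, some rank-$k$ buyer requires this many samples, up to a constant factor.
\end{Theorem}

The case $k=1$ gives Theorem~1.1 of \cite{TW25} without its logarithms. The main point is the linear dependence on $k$. Revenue ranges over $[0,k]$, so bounds based on pseudo-dimension pay a factor $k^2$.

Our second theorem extends the query bound to every rank and dispenses with adaptivity. A learner is \emph{non-adaptive} if it chooses all its queries before seeing any answer.

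\begin{Theorem}\label{thm:nonadaptive}
For any rank-$k$ buyer,
\[
O\Big(\frac{nk^2\,(n\log(k/\eps)+\log(1/\delta))}{\eps^3}\Big)
\]
non-adaptive pricing queries suffice to learn $\eps$-optimal prices with probability $1-\delta$.
\end{Theorem}

For $k=1$ this already uses fewer queries than the adaptive algorithm of \cite{TW25}. In that case adaptivity removes the remaining factor $\log(1/\eps)$.

\begin{Theorem}\label{thm:adaptive}
For a unit-demand buyer, $O(n^2\log(1/\delta)/\eps^3)$ pricing queries suffice to learn $\eps$-optimal prices with probability $1-\delta$.
\end{Theorem}

We complement the query algorithms with lower bounds. They concern the actual revenue, with no relaxation.

\begin{Theorem}\label{thm:lower}
Consider a $k$-demand buyer, where $k\ge\log_2(1/\eps)$ or $n=O(k)$. Learning $\eps$-optimal prices with probability $1-\delta$ requires $\Omega(nk^2(n+\log(1/\delta))/\eps^3)$ pricing queries. Among non-adaptive learners, the bound of Theorem~\ref{thm:nonadaptive} is optimal up to a constant factor.
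\end{Theorem}

\subsection{Technical Overview}

\paragraph{Sample complexity upper bound.}
We work with a smoothed revenue: the buyer's gain from a discount at rate $a$, divided by $a$. For a matroid buyer, this is a ramp of height at most $1$ and width at most $a$ as a function of any one value. Moreover, at most $2k$ values lie beyond the start of their ramps. We move all marginals simultaneously from the true distribution to the estimate and differentiate. A relative error $\lambda$ in the tail probabilities then costs only $O(\lambda k)$ in total, while additive errors simply add up.

\paragraph{Non-adaptive query upper bound.}
The expectation of a ramp depends only on the integral of a tail function over a short interval. So there is no need to locate quantiles, which is the purpose of the binary searches in \cite{TW25}. We query a fine grid uniformly. The estimate at each grid price is poor, but the integrals are accurate, and we fit a distribution to them.

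\paragraph{Adaptive query upper bound.}
The remaining logarithm comes from a union bound over intervals. To avoid it, we first compute a pilot distribution by isotonic regression, whose $L^2$ error has no logarithm. For a unit-demand buyer, this accuracy lets us replace the smoothed revenue by its linearization at the pilot, uniformly over prices. We then repeatedly take the empirically best prices and re-measure the intervals on which their estimate relies.

\paragraph{Lower bounds.}
We use the hard distributions of \cite{TW25} with modified parameters. For samples, the buyer takes at most one item from each of $\Theta(k)$ blocks. For queries, we make the demand constraint bind so rarely that the revenue nearly separates over the items.

\subsection{Discussion on the Scope of the Results}

Theorem~\ref{thm:lower} does not cover $k<\log_2(1/\eps)$ with $n\gg k$. In particular, Theorem~\ref{thm:adaptive} attains the rate conjectured in \cite{TW25} up to a constant, but we do not prove the conjectured lower bound for growing $n$. For a unit-demand buyer with constant $n$ and $\delta$, our theorems give $\Theta(\eps^{-3})$ adaptive queries and $\Theta(\eps^{-3}\log(1/\eps))$ non-adaptive queries.

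Our bounds count samples and queries. The algorithms for Theorems~\ref{thm:sample} and~\ref{thm:nonadaptive} need only one approximately optimal pricing for an explicit product distribution. For $k=1$ they can therefore use the additive approximation scheme of \cite{CD15}, as \cite{TW25} does. We make no running-time claim for Theorem~\ref{thm:adaptive}.

\subsection{Related Work}

\paragraph{Sample complexity.}
Morgenstern and Roughgarden \cite{MR16} bounded the pseudo-dimension of item pricing. Balcan, Sandholm and Vitercik \cite{BSV17} obtained $O(n\log n)$ for a unit-demand buyer. Their hyperplane argument also applies to matroid buyers, where it gives $O(k^2n\log n/\eps^2)$ samples at constant confidence, even for correlated values. They also give $O(n^2/\eps^2)$ for an additive buyer with independent values. Polynomial bounds for general mechanisms on product distributions appear in \cite{GW21,GHTZ21}. Cai and Daskalakis \cite{CD17} exploit the fact that a buyer's choice has a simple form along each coordinate; see also \cite{HMS26}. Our stability lemma builds on this idea and takes the place of the approximate monotonicity lemmas of \cite{TW25}.

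\paragraph{Pricing queries.}
For one item, the rate $\eps^{-3}$ goes back to \cite{KL03,PSTW23}. Jin, Tang, Wang and Zhang \cite{JTWZ26} recently removed logarithmic factors from single-item bounds. They use median elimination \cite{EMM06} and a multiplicative DKW inequality, which is a close relative of Lemma~\ref{lem:dkw}. With several items the prices interact, so they cannot be selected one at a time.

\paragraph{Techniques.}
Discounting prices to gain robustness is attributed to Nisan \cite{BBHM05,CHK07}. The relation between the utility gain and the revenue of scaled prices is used in \cite{CTT19}. Correcting a pilot estimate by a linear term is the classical one-step method \cite{vdV98}. Our analysis of isotonic regression follows the min--max and martingale approach of Zhang \cite{Zha02}. Greedy sampling in bandits with many arms is analyzed in \cite{BHJK20,JLP21}.

\subsection{Paper Organization}

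Section~\ref{sec:prelim} collects notation and tools. Sections~\ref{sec:sample}, \ref{sec:nonadaptive} and~\ref{sec:adaptive} prove the three upper bounds. Appendices~\ref{sec:sample-lower} and~\ref{sec:query-lower} prove the lower bounds.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}

We delete loops, so every single item is independent. Write $p(S)=\sum_{i\in S}p_i$ and $x_+=\max\{x,0\}$. The buyer's utility is
\[
U(\bv,\bp)=\max_{S\text{ independent}}\ \sum_{i\in S}(v_i-p_i).
\]
As in \cite{TW25}, ties are broken toward the larger payment, so it suffices to consider $\bp\in[0,1]^n$. The expected payment is $\rev_{\bD}(\bp)$, and its supremum is $\rev^*_{\bD}$. The \emph{tail} of a distribution $D$ on $[0,1]$ is $q_D(t)=\Pr_{v\sim D}[v>t]$ for $t\ge0$. It is nonincreasing and right-continuous, and it vanishes on $[1,\infty)$. Logarithms are natural unless a base is shown.

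\subsection{Smoothed Revenue}

For a parameter $a\in(0,1/2]$, define
\[
R(\bv,\bp)=\frac{U(\bv,(1-a)\bp)-U(\bv,\bp)}{a},
\qquad R_{\bD}(\bp)=\E_{\bv\sim\bD}R(\bv,\bp).
\]
Both are continuous in $\bp$. For a function $f$ and an interval $J$, we write
\[
f[J]=\frac1a\int_J f(t)\,dt .
\]
Let $\tbD$ be the distribution obtained from $\bD$ by rounding every value down to a multiple of $a^2$.

\begin{Lemma}\label{lem:smooth}
For every $\bp\in[0,1]^n$:
\begin{enumerate}
\item[(i)] $\rev_{\bD}(\bp)\le R_{\bD}(\bp)\le\rev_{\bD}((1-a)\bp)+ak$;
\item[(ii)] $R_{\bD}(\bp)\to\rev_{\bD}(\bp)$ as $a\to0$;
\item[(iii)] $|R_{\tbD}(\bp)-R_{\bD}(\bp)|\le ak$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Let $S$ and $S'$ be the sets bought at $\bp$ and at $(1-a)\bp$. Each is available at the other price vector, so $p(S)\le R(\bv,\bp)\le p(S')\le(1-a)p(S')+ak$. This gives (i). For fixed $\bv$ and small enough $a$, the set $S'$ is also optimal at $\bp$, so $p(S')\le p(S)$ by the tie-breaking rule. Bounded convergence gives (ii). Rounding lowers each of the two utilities by an amount in $[0,ka^2]$, which gives (iii).
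\end{proof}

Parts (i) and (iii) show that
\begin{equation}\label{eq:transfer}
R_{\tbD}(\bp)\ge\max R_{\tbD}-\gamma
\quad\Longrightarrow\quad
\rev_{\bD}((1-a)\bp)\ge\rev^*_{\bD}-\gamma-3ak .
\end{equation}

\subsection{Concentration and Information Inequalities}

The DKW inequality \cite{Mas90} says that the empirical CDF of $N$ samples is uniformly within $z$ of the true CDF, except with probability $2e^{-2Nz^2}$. We need two further standard bounds.

\begin{Lemma}\label{lem:chernoff}
Let $Y_j$ be the partial sums of independent Bernoulli variables, and let $\mu_j=\E Y_j$. For $\lambda\in(0,1]$ and $y\ge0$,
\[
\Pr\big[\exists j:\ |Y_j-\mu_j|>\lambda\mu_j+y\big]\le2e^{-\lambda y}.
\]
\end{Lemma}

\begin{proof}
Since $e^{\pm\lambda}-1\mp\lambda\le\lambda^2$, both processes $\exp(\pm\lambda(Y_j-\mu_j)-\lambda^2\mu_j)$ are nonnegative supermartingales starting at $1$. Apply the maximal inequality to each.
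\end{proof}

\begin{Lemma}\label{lem:sum}
Let $W_1,\dots,W_n\ge0$ be independent, with $\Pr[W_i>z]\le Ae^{-z/b}$ for all $z>0$. With probability at least $1-\delta$, we have $\sum_iW_i\le2b\,(n\log(1+A)+\log(1/\delta))$.
\end{Lemma}

\begin{proof}
Integrating the tail gives $\E e^{W_i/(2b)}\le1+A$. Apply Markov's inequality to the product.
\end{proof}

The lower bounds use the chain rule for KL divergence and the following facts (see \cite{Tsy09}). For any event $A$,
\begin{equation}\label{eq:info}
|P(A)-Q(A)|\le\sqrt{\KL(P\|Q)/2},
\qquad
\KL(P\|Q)\ge P(A)\log\frac1{Q(A)}-\log2 .
\end{equation}
The first is Pinsker's inequality, and the second follows from data processing. On a finite space we also have $\KL(P\|Q)\le\sum_x(P(x)-Q(x))^2/Q(x)$.

\section{$nk/\eps^2$ Upper Bound for Sample Complexity}\label{sec:sample}

We prove uniform convergence for the product of the empirical marginals. The upper bound in Theorem~\ref{thm:sample} follows by using accuracy $\eps/3$ and returning $\eps/3$-optimal prices for that product.

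\begin{Theorem}\label{thm:uniform}
Let $\bE$ be the product of the empirical marginals of $N\ge Ck(n+\log(1/\delta))/\eps^2$ samples, where $C$ is a large constant. With probability at least $1-\delta$, every $\bp$ satisfies $|\rev_{\bE}(\bp)-\rev_{\bD}(\bp)|\le\eps$.
\end{Theorem}

\subsection{Proof of Theorem~\ref{thm:uniform}}

We state two lemmas, derive the theorem, and then prove the lemmas.

\begin{Lemma}[Stability]\label{lem:stable}
Let $\bG,\bH$ be product distributions on $[0,1]^n$, and let $\lambda,W_1,\dots,W_n\ge0$. Suppose that for every $i$ and every interval $J=[u,u']\subset[0,\infty)$ of length at most $a$,
\[
\big|(q_{H_i}-q_{G_i})[J]\big|\le\lambda\min\{q_{G_i}(u),q_{H_i}(u)\}+W_i .
\]
Then $|R_{\bH}(\bp)-R_{\bG}(\bp)|\le2\lambda k+\sum_iW_i$ for every $\bp$.
\end{Lemma}

\begin{Lemma}\label{lem:dkw}
Let $E$ be the empirical distribution of $N$ samples from a distribution $D$ on $[0,1]$. For $\lambda\in(0,1]$, let $W=\sup_t\big(|q_E(t)-q_D(t)|-\lambda q_D(t)\big)_+$. Then $\Pr[W>z]\le8e^{-\lambda Nz/48}$ for all $z>0$.
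\end{Lemma}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
Take $\lambda=\eps/(8k)$, and let $W_i$ be the variable of Lemma~\ref{lem:dkw} for item $i$. These variables are independent. By Lemma~\ref{lem:sum}, $\sum_iW_i\le\eps/4$ with probability at least $1-\delta$. Since $q_{D_i}\le\min\{q_{D_i},q_{E_i}\}+|q_{E_i}-q_{D_i}|$ and $\lambda\le1/2$, we have pointwise
\[
|q_{E_i}-q_{D_i}|\le2\lambda\min\{q_{D_i},q_{E_i}\}+2W_i .
\]
The right side is nonincreasing. So Lemma~\ref{lem:stable} applies for every $a$, and gives $|R_{\bE}(\bp)-R_{\bD}(\bp)|\le4\lambda k+2\sum_iW_i\le\eps$. Let $a\to0$ and use Lemma~\ref{lem:smooth}(ii).
\end{proof}

\subsection{Smoothed Revenue Is Stable: Proof of Lemma~\ref{lem:stable}}

The matroid structure enters through the following lemma.

\begin{Lemma}\label{lem:ramp}
For each $i$, there are a sign $\chi_i\in\{\pm1\}$ and an interval $J_i=[u_i,u_i']\subset[0,\infty)$ of length at most $a$, both determined by $(\bp,\bv_{-i})$, such that
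\[
R(\bv,\bp)=R((0,\bv_{-i}),\bp)+\frac{\chi_i}{a}\int_{J_i}\one[v_i>t]\,dt .
\]
Moreover, for every $\bv$, at most $2k$ items satisfy $v_i>u_i$.
\end{Lemma}

\begin{proof}
For any prices $\bb\in[0,1]^n$, the greedy algorithm for matroids gives
\begin{equation}\label{eq:layer}
U(\bv,\bb)=\int_0^1\operatorname{rank}\{j:v_j-b_j>\theta\}\,d\theta .
\end{equation}
Let $\sigma_i(\bb)$ be the infimum of the $\theta\ge0$ for which $i$ is not spanned by $\{j\ne i:v_j-b_j>\theta\}$. Put $\tau_i(\bb)=b_i+\sigma_i(\bb)$. Apart from endpoints, item $i$ adds one to the rank in \eqref{eq:layer} exactly when $\sigma_i(\bb)<\theta<v_i-b_i$. Hence
\begin{equation}\label{eq:kink}
U(\bv,\bb)=U((0,\bv_{-i}),\bb)+(v_i-\tau_i(\bb))_+ .
\end{equation}

Passing from $\bp$ to $(1-a)\bp$ raises every $v_j-b_j$ by an amount in $[0,a]$. It therefore raises $\sigma_i$ by an amount in $[0,a]$, while it lowers $b_i$ by an amount in $[0,a]$. Thus $\tau_i(\bp)$ and $\tau_i((1-a)\bp)$ differ by at most $a$. Let $J_i$ be the interval between them. Subtracting the two instances of \eqref{eq:kink} gives the formula.

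By \eqref{eq:kink}, if $v_i>\tau_i(\bb)$, then every optimal set at $\bb$ contains $i$. So each item with $v_i>u_i$ is bought at $\bp$ or at $(1-a)\bp$, and there are at most $2k$ such items.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stable}]
Since $u_i$ does not depend on $v_i$, every product distribution $\mathbf F$ satisfies
\begin{equation}\label{eq:mass}
\sum_i\E_{\bv\sim\mathbf F}\,q_{F_i}(u_i)=\sum_i\Pr_{\bv\sim\mathbf F}[v_i>u_i]\le2k .
\end{equation}
For $s\in[0,1]$, let $\bG^s$ be the product distribution with marginals $G_i^s=(1-s)G_i+sH_i$. An expectation under a product is multilinear in the marginals, so Lemma~\ref{lem:ramp} gives
\begin{equation}\label{eq:derivative}
\frac{d}{ds}R_{\bG^s}(\bp)=\sum_i\E_{\bv\sim\bG^s}\big[\chi_i\,(q_{H_i}-q_{G_i})[J_i]\big].
\end{equation}
We have $\min\{q_{G_i},q_{H_i}\}\le q_{G_i^s}$. By the hypothesis and \eqref{eq:mass} for $\bG^s$, the derivative has absolute value at most $2\lambda k+\sum_iW_i$. Integrate over $s$.
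\end{proof}

\subsection{Proof of Lemma~\ref{lem:dkw}}

By the quantile transform, we may write $q_E(t)=\Phi(q_D(t))$, where $\Phi(x)$ is the fraction of $N$ independent uniform points of $[0,1]$ that lie below $x$. We claim that for every $u>0$,
\begin{equation}\label{eq:local}
\Pr\Big[\sup_{x\le\min\{u,1\}}|\Phi(x)-x|>\lambda u/2\Big]\le4e^{-\lambda^2Nu/48}.
\end{equation}
For $u\ge1$ this follows from DKW. For $u<1$, let $K=N\Phi(u)$. The multiplicative Chernoff bound gives $|K-Nu|\le\lambda Nu/4$, except with probability $2e^{-\lambda^2Nu/48}$. Condition on such a $K$, so that $0<K\le2Nu$. The $K$ points below $u$ are uniform on $[0,u]$. By DKW, $|N\Phi(x)-Kx/u|\le\lambda Nu/4$ for all $x\le u$, except with probability $2e^{-\lambda^2Nu/16}$. This proves \eqref{eq:local}.

Apply \eqref{eq:local} with $u=2^jz/\lambda$ for $j=0,1,\dots$. For any $x\in[0,1]$, the least such $u\ge x$ satisfies $\lambda u/2\le\lambda x+z$. With $y=\lambda Nz/48$, we get $\Pr[W>z]\le4\sum_{j\ge0}e^{-2^jy}$. This is at most $8e^{-y}$ when $y\ge1$, and the lemma is trivial when $y<1$. \qed

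\section{$n^2k^2\log(k/\eps)/\eps^3$ Upper Bound for Non-Adaptive Queries}\label{sec:nonadaptive}

From now on $1/a$ is an integer, and $q_i$ denotes the tail of the rounded marginal $\widetilde D_i$. The \emph{cells} are the $a^{-2}$ intervals $[ja^2,(j+1)a^2)$ that partition $[0,1)$. On cell $j$, the function $q_i$ equals $\Pr_{v_i\sim D_i}[v_i\ge(j+1)a^2]$. A query at price $(j+1)a^2$ returns a Bernoulli variable with this mean. We call it a \emph{probe} of the cell.

A \emph{grid tail} is a nonincreasing function with values in $[0,1]$ that is constant on cells and zero on $[1,\infty)$. Each grid tail is the tail of a distribution on $[0,1]$. A \emph{grid interval} is an interval $[u,u']\subseteq[0,1]$ whose endpoints are multiples of $a^2$, with $0<u'-u\le a$. There are at most $a^{-3}$ grid intervals.

\begin{algorithm}[H]
\caption{\textsc{Fitting Short Integrals}}\label{alg:nonadaptive}
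\begin{algorithmic}[1]
\State Set $a=1/\lceil19k/\eps\rceil$ and $m=\lceil4(n\log(1+2a^{-3})+\log(1/\delta))/(ak)\rceil$.
\State Probe every cell of every item $m$ times. Let $\hat q_i$ be the step function of observed frequencies.
\State For each $i$, choose a grid tail $g_i$ minimizing
\[
\Delta_i(g)=\max_{\text{grid intervals }J=[u,u']}\Big(\big|(\hat q_i-g)[J]\big|-\tfrac a2\,g(u)\Big)_+ .
\]
\State Let $\bG$ be the product distribution with tails $g_i$. Return $(1-a)\bp$, where $\bp$ maximizes $R_{\bG}$.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:nonadaptive}]
Algorithm~\ref{alg:nonadaptive} makes $nm/a^2$ queries, all fixed in advance. This is the claimed number.

\medskip\noindent\textbf{Step 1: The true tails fit the data.}
Let $W_i=\Delta_i(q_i)$. If $Y$ counts the positive answers in a grid interval $J=[u,u']$, then $\hat q_i[J]=aY/m$. Its mean is $q_i[J]\le q_i(u)$. Lemma~\ref{lem:chernoff} with $\lambda=a/2$ and $y=mz/a$, followed by a union bound, gives $\Pr[W_i>z]\le2a^{-3}e^{-mz/2}$. By Lemma~\ref{lem:sum}, $\sum_iW_i\le ak$ with probability at least $1-\delta$. Assume this event.

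\medskip\noindent\textbf{Step 2: The fitted tails are accurate on grid intervals.}
Write $\mu=\min\{g_i,q_i\}$ and $d=|g_i-q_i|$, so that $g_i+q_i=2\mu+d$. Since $\Delta_i(g_i)\le W_i$, every grid interval $J=[u,u']$ satisfies
\[
\big|(g_i-q_i)[J]\big|\le a\mu(u)+\tfrac a2d(u)+2W_i .
\]
When $J$ is the single cell starting at $u$, the left side equals $a\,d(u)$. Hence $\frac a2d(u)\le a\mu(u)+2W_i$. Substituting back, we obtain
\begin{equation}\label{eq:fit}
\big|(g_i-q_i)[J]\big|\le2a\mu(u)+4W_i .
\end{equation}

\medskip\noindent\textbf{Step 3: The same bound holds on all short intervals.}
Let $J=[u,u']$ have length at most $a$. Both tails vanish on $[1,\infty)$, so we may assume $u<u'\le1$. Round both endpoints by $x\mapsto a^2\lfloor x/a^2+\xi\rfloor$, with a common uniform $\xi\in[0,1)$. The result is a grid interval or a point, and the value of $\mu$ at its left endpoint is at most $\mu(u)$. The antiderivative of $g_i-q_i$ is linear on cells, so the rounding preserves the integral in expectation. Thus \eqref{eq:fit} holds for $J$.

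\medskip\noindent\textbf{Step 4: Bounding the loss.}
Lemma~\ref{lem:stable} gives $|R_{\bG}-R_{\tbD}|\le4ak+4\sum_iW_i\le8ak$ at all prices. So $\bp$ maximizes $R_{\tbD}$ up to $16ak$. By \eqref{eq:transfer}, the output loses at most $19ak\le\eps$.
\end{proof}

Line 3 is a linear program. In line 4 one may instead take any $\gamma$-optimal pricing for $\bG$, since by Lemma~\ref{lem:smooth}(i) it maximizes $R_{\bG}$ up to $\gamma+ak$.

\section{$n^2/\eps^3$ Upper Bound for Query Complexity}\label{sec:adaptive}

In this section $k=1$. We keep the cells of Section~\ref{sec:nonadaptive}, and set $m=n/a$ and $T=1/a$.

\subsection{The Algorithm and the Proof of Theorem~\ref{thm:adaptive}}

\paragraph{The pilot.}
Probe every cell of every item $m$ times. Let $A_i(l,r)$ be the observed frequency for item $i$ over cells $l,\dots,r$. The isotonic estimate $g_i$ takes the value
\begin{equation}\label{eq:iso}
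\min_{l\le j}\ \max_{r\ge j}\ A_i(l,r)
\end{equation}
on cell $j$. This is nonincreasing in $j$, so $g_i$ is a grid tail. Let $\bG$ be the product distribution with these tails. Define
\begin{equation}\label{eq:L}
V_i=\max_t\,(q_i(t)-2g_i(t))_+,
\qquad
L(\bp)=R_{\bG}(\bp)+\sum_i\E_{\bv\sim\bG}\big[\chi_i\,(q_i-g_i)[J_i]\big],
\end{equation}
with $\chi_i$ and $J_i=[u_i,u_i']$ as in Lemma~\ref{lem:ramp}. The only quantities in $L$ that the learner does not know are the integrals $q_i[J_i]$.

\paragraph{Windows.}
For $\ell=0,\dots,T-1$, let $I_\ell=[\ell a,(\ell+2)a]$. A \emph{pull} of the pair $(i,\ell)$ probes each cell of item $i$ in $I_\ell$ another $m$ times, using at most $2m/a$ queries. Each pair keeps its own data. Let $\hat q_{i\ell}^{\,r}$ be the step function of frequencies from its first $r$ pulls, set to zero on $[1,\infty)$.

Put $\ell_i(\bp,\bv)=\min\{\lfloor u_i/a\rfloor,T-1\}$. Then $J_i\subseteq I_{\ell_i}$ or $J_i\subset[1,\infty)$. We define the estimate $\hat L_t$ by replacing $q_i$ in the formula for $L$ with $\hat q_{i\ell_i}^{\,r}$, where $r$ is the number of pulls of $(i,\ell_i)$ before round $t$. Finally, let $\mathcal P$ be the set of price vectors in $[0,1]^n$ whose entries are multiples of $a^2$.

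\begin{algorithm}[H]
\caption{\textsc{Greedy Re-measurement}}\label{alg:adaptive}
\begin{algorithmic}[1]
\State Compute the pilot $\bG$. Then pull every pair $(i,\ell)$ once.
\For{$t=1,\dots,T$}
\State Let $\bp^t$ maximize $\hat L_t$ over $\mathcal P$.
\State Draw $\bv^t\sim\bG$ internally. For every $i$, pull $(i,\ell_i(\bp^t,\bv^t))$.
\EndFor
\State Return $\bp^t$ for a uniformly random $t\in[T]$.
\end{algorithmic}
\end{algorithm}

The first lemma below says that $L$ is a good proxy for the smoothed revenue. The second says that $\hat L_t$ is accurate on average, even at its own maximizer.

\begin{Lemma}\label{lem:linear}
With probability at least $0.99$, the pilot satisfies $\sum_iV_i=O(1)$ and $\sup_{\bp}|L(\bp)-R_{\tbD}(\bp)|=O(a)$.
\end{Lemma}

\begin{Lemma}\label{lem:greedy}
Condition on the pilot, and let $\beta=4a(5+\sum_iV_i)$. Then $\E|\hat L_t(\bp)-L(\bp)|\le\beta$ for every fixed $\bp$ and $t$. Moreover,
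\[
\frac1T\sum_{t=1}^T\E\big|\hat L_t(\bp^t)-L(\bp^t)\big|\le\beta .
\]
\end{Lemma}

\begin{proof}[Proof of Theorem~\ref{thm:adaptive}]
One run of Algorithm~\ref{alg:adaptive} uses at most $nm/a^2+2nT\cdot2m/a=5n^2/a^3$ queries.

Fix a pilot satisfying Lemma~\ref{lem:linear}, so that $\beta=O(a)$. Let $\bp^\circ$ maximize $L$ over $\mathcal P$. Since $\hat L_t(\bp^t)\ge\hat L_t(\bp^\circ)$, Lemma~\ref{lem:greedy} shows that the output $\bp$ has $\E[L(\bp^\circ)-L(\bp)]\le2\beta$. This difference is nonnegative, so it is at most $200\beta$ with probability at least $0.99$. Rounding prices down to $\mathcal P$ raises both utilities in the definition of $R$ by amounts in $[0,a^2]$, so it changes $R_{\tbD}$ by at most $a$. Therefore one run maximizes $R_{\tbD}$ up to $O(a)$ with probability at least $0.98$. In the same way, for each fixed $\bp$, one run gives $|\hat L_1(\bp)-R_{\tbD}(\bp)|=O(a)$ with probability at least $0.98$.

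Now make $B$ independent runs to obtain $B$ candidates. Make $B$ further runs, and score each candidate by the median of its values $\hat L_1$ in those runs. Except with probability $0.02^B+Be^{-\Omega(B)}$, some candidate is $O(a)$-optimal for $R_{\tbD}$ and every score is accurate to $O(a)$. This probability is at most $\delta$ for some $B=O(\log(1/\delta))$. Return $(1-a)\bp$, where $\bp$ has the best score. By \eqref{eq:transfer} the loss is $O(a)$, which is at most $\eps$ for a suitable $a=\Theta(\eps)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:greedy}}

Generate in advance an infinite sequence of pull outcomes for every pair. For $u\in I_\ell$, let $I_\ell^u=[u,(\ell+2)a]$, and define
\[
e_{i\ell}(r)=\max_{u\in I_\ell}\Big(\big|(\hat q_{i\ell}^{\,r}-q_i)[I_\ell^u]\big|-a\,q_i[I_\ell^u]\Big)\ \ge0 .
\]
The expression is convex in $u$ on each cell, so the maximum is attained at a multiple of $a^2$. Reveal the cells from right to left, and apply Lemma~\ref{lem:chernoff} with $\lambda=a$ and $y=rmz/a$. This gives $\Pr[e_{i\ell}(r)>z]\le2e^{-rmz}$. Hence
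\[
X_{i\ell}:=\sum_{r\ge1}\Big(e_{i\ell}(r)-\frac1m\Big)_+
\qquad\text{satisfies}\qquad
\E X_{i\ell}\le\sum_{r\ge1}\frac{2e^{-r}}{rm}\le\frac1m .
\]

An interval $J=[u,u']\subseteq I_\ell$ is the difference of $I_\ell^u$ and $I_\ell^{u'}$, and $q_i[I_\ell^{u'}]\le q_i[I_\ell^u]\le2q_i(u)$. Thus
\[
\big|(\hat q_{i\ell}^{\,r}-q_i)[J]\big|\le4a\,q_i(u)+2e_{i\ell}(r).
\]
This bound is trivial for $J\subset[1,\infty)$. By $q_i\le2g_i+V_i$ and \eqref{eq:mass}, we have $\sum_i\E_{\bv\sim\bG}\,q_i(u_i)\le4+\sum_iV_i$. Write $e^t_{i\ell}$ for $e_{i\ell}(r)$ when $r$ is the number of pulls of $(i,\ell)$ before round $t$. Then, simultaneously for all $\bp$,
\begin{equation}\label{eq:err}
|\hat L_t(\bp)-L(\bp)|\le4a\Big(4+\sum_iV_i\Big)+2\sum_i\E_{\bv\sim\bG}\,e^t_{i,\ell_i(\bp,\bv)} .
\end{equation}

\medskip\noindent\textbf{Fixed prices.}
We have $e^t_{i\ell}\le1/m+X_{i\ell}$, and for fixed $\bp$ the index $\ell_i(\bp,\bv)$ is independent of the pull outcomes. So the last term of \eqref{eq:err} has expectation at most $4n/m=4a$.

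\medskip\noindent\textbf{Greedy prices.}
The vector $\bv^t$ is independent of the past and of all pull outcomes. So at $\bp=\bp^t$, the last term of \eqref{eq:err} has the same expectation as $2\sum_ie^t_{i,\ell_i(\bp^t,\bv^t)}$. The pair $(i,\ell_i(\bp^t,\bv^t))$ is pulled in round $t$, which increases its count. Hence each $e_{i\ell}(r)$ occurs in at most one round, and
\[
\sum_{t=1}^Te^t_{i,\ell_i(\bp^t,\bv^t)}\le\frac Tm+\sum_{\ell=0}^{T-1}X_{i\ell}.
\]
The right side has expectation at most $2T/m$. Averaged over $t$, the last term of \eqref{eq:err} again has expectation at most $4a$. \qed

\subsection{Proof of Lemma~\ref{lem:linear}}

We need the following guarantee for the pilot, which is proved in Section~\ref{sec:pilot}.

\begin{Lemma}\label{lem:pilot}
For every $i$, we have $\E V_i=O(1/n)$. Also, there is a random variable $Z_i\ge0$ with $\E Z_i=O(a/n)$ such that, for all $u\ge0$,
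\[
\Big(\int_u^\infty(q_i-g_i)^2\Big)^{1/2}\le2a\,q_i(u)+Z_i .
\]
\end{Lemma}

By Markov's inequality, with probability at least $0.99$ we have $\sum_iV_i=O(1)$ and $\sum_iZ_i=O(a)$. Assume both bounds. Let $\bG^s$ be the product distribution with tails $q_i^s=(1-s)g_i+sq_i$. By \eqref{eq:derivative}, $L(\bp)$ is the first-order Taylor approximation at $s=0$ to $R_{\bG^1}(\bp)=R_{\tbD}(\bp)$. Since $R$ is a difference of two utilities divided by $a$, it suffices to show that, for every $\bb\in[0,1]^n$, the function $\phi(s)=\E_{\bv\sim\bG^s}U(\bv,\bb)$ satisfies $|\phi''(s)|=O(a^2)$ on $[0,1]$.

For a unit-demand buyer, \eqref{eq:layer} gives
\[
\phi(s)=\int_0^1\Big(1-\prod_i\big(1-q_i^s(b_i+\theta)\big)\Big)\,d\theta .
\]
Let $d(\theta)=\sum_i|q_i-g_i|(b_i+\theta)$ and $Y(\theta)=\sum_iq_i(b_i+\theta)$. The product with any two factors omitted is at most $\exp(2-\sum_iq_i^s(b_i+\theta))$. Since $q_i^s\ge\min\{q_i,g_i\}\ge(q_i-V_i)/2$, this is $O(e^{-Y(\theta)/2})$. Therefore
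\[
|\phi''(s)|\le O(1)\int_0^1d(\theta)^2e^{-Y(\theta)/2}\,d\theta .
\]

The function $Y$ is nonincreasing and right-continuous, with $Y(1)=0$. So for $x\ge0$, the set $\{\theta\in[0,1]:Y(\theta)\le x\}$ is an interval $[\theta_x,1]$. Minkowski's inequality and Lemma~\ref{lem:pilot} give
\[
\Big(\int_{\theta_x}^1d(\theta)^2\,d\theta\Big)^{1/2}\le2aY(\theta_x)+\sum_iZ_i=O(a(1+x)).
\]
Writing $e^{-Y/2}=\frac12\int_0^\infty e^{-x/2}\one[Y\le x]\,dx$, we conclude that
\[
|\phi''(s)|\le O(a^2)\int_0^\infty(1+x)^2e^{-x/2}\,dx=O(a^2).
\]
This proves Lemma~\ref{lem:linear}. \qed

\subsection{Proof of Lemma~\ref{lem:pilot}}\label{sec:pilot}

Fix an item and drop its index. In this subsection, $q_j$, $g_j$ and $\hat q_j=A(j,j)$ denote values on cell $j$, and $\|X\|_r=(\E|X|^r)^{1/r}$.

\medskip\noindent\textbf{Bounding $V$.}
By \eqref{eq:iso}, $g_j\ge\min_{l\le j}\hat q_l$. Since $q$ is nonincreasing, $V\le\max_l(q_l-2\hat q_l)_+$. Lemma~\ref{lem:chernoff} with $\lambda=1/2$ gives $\Pr[V>z]\le2a^{-2}e^{-mz/4}$. Thus $\E V=O(\log(1/a)/m)=O(1/n)$.

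\medskip\noindent\textbf{The error on one cell.}
Fix $y\ge1/n$, so that $my\ge1$. The set $Q_y=\{j:q_j\le y\}$ is a final segment of the cells. For an integer $h\ge1$, call $j$ \emph{$h$-flat} if $l=j-h+1$ and $r=j+h-1$ both lie in $Q_y$ and $q_l-q_r\le\sqrt{y/(mh)}$. For such a $j$, \eqref{eq:iso} gives
\[
\min_{l'\le j}A(l',r)\le g_j\le\max_{r'\ge j}A(l,r').
\]
All probes on the right have success probability at most $q_l$. So the right side is stochastically dominated by the supremum of the running means of i.i.d.\ Bernoulli$(q_l)$ variables, over sample sizes at least $mh$. These means form a reverse martingale. By Doob's inequality, their largest deviation from $q_l$ has $L^8$ norm at most $8/7$ times that of the deviation at size $mh$.

By Rosenthal's inequality, a centered binomial variable whose mean is at most $\mu$, where $\mu\ge1$, has $L^8$ norm $O(\sqrt\mu)$. Taking $\mu=mhy$ gives $\|(g_j-q_l)_+\|_8=O(\sqrt{y/(mh)})$. The symmetric argument, with Bernoulli$(q_r)$ variables, gives the same bound for $(q_r-g_j)_+$. Hence
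\begin{equation}\label{eq:cell}
\|g_j-q_j\|_8^2=O\big(y/(mh)\big)\qquad\text{for every $h$-flat $j$.}
\end{equation}

\medskip\noindent\textbf{Summing over cells.}
At most $2h$ cells of $Q_y$ fail the condition $l,r\in Q_y$. Over the others, the differences $q_{j-h+1}-q_{j+h-1}$ telescope to at most $2hy$. So at most $2h+2h^{3/2}\sqrt{my}\le4h^{3/2}\sqrt{my}$ cells of $Q_y$ are not $h$-flat.

Every cell of $Q_y$ is $1$-flat. Let $H$ be the power of two in $[1/a,2/a)$. For each $j\in Q_y$, apply \eqref{eq:cell} with the largest power of two $h\le H$ for which $j$ is $h$-flat. If $h<H$, then $j$ is not $2h$-flat. Recalling that $m=n/a$, we obtain
\[
\sum_{j\in Q_y}\|g_j-q_j\|_8^2
=O\Big(\frac{a^{-2}y}{mH}+\sum_{h=1,2,4,\dots,H/2}h^{3/2}\sqrt{my}\cdot\frac{y}{mh}\Big)
=O\Big(\frac yn\big(1+\sqrt{ny}\big)\Big)
=O\Big(\frac{y^2}{\sqrt{ny}}\Big).
\]
Let $N_y=\big(a^2\sum_{j\in Q_y}(g_j-q_j)^2\big)^{1/2}$. The triangle inequality in $L^4$ gives $\|N_y\|_8^2=O(a^2y^2/\sqrt{ny})$. Therefore
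\[
\E(N_y-ay)_+\le\frac{\E N_y^8}{(ay)^7}=O\Big(\frac{a}{n^2y}\Big).
\]

\medskip\noindent\textbf{Summing over levels.}
Set $Z=a/n+\sum_y(N_y-ay)_+$, where $y$ ranges over $1/n,2/n,4/n,\dots$. Then $\E Z=O(a/n)$. Given $u$, take the least such $y$ with $y\ge q(u)$, so that $y\le2q(u)+1/n$. Every cell meeting $[u,\infty)$ lies in $Q_y$. Hence $(\int_u^\infty(q-g)^2)^{1/2}\le N_y\le2a\,q(u)+Z$. \qed

\appendix

\section{$nk/\eps^2$ Lower Bound for Sample Complexity}\label{sec:sample-lower}

We prove the lower bound in Theorem~\ref{thm:sample}. Each block below is a version of the paired three-point instance of \cite{TW25}, tuned so that its optimum is known exactly for every even block size.

\paragraph{The hard instance.}
Let $\kappa=\min\{k,\lfloor n/2\rfloor\}$ and $b=2\lfloor n/(2\kappa)\rfloor$. Then $\kappa\ge k/3$ and $\kappa b\ge n/2$. Form $\kappa$ blocks of $b$ items, and let the buyer take at most one item from each block. Leftover items join the first block with value $0$, and play no further role. Set
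\[
\alpha=\frac{\log3}{2b},\qquad \gamma=\frac{160\eps}{\kappa}\le\frac12 .
\]
Split every block into pairs, giving $B=\kappa b/2$ pairs in total. A hidden bit marks one item of each pair. Put $\alpha_i=\alpha(1-\gamma)$ for marked items and $\alpha_i=\alpha(1+\gamma)$ for the others. The value $v_i$ lies in $\{0,\frac12,1\}$, with
\[
\Pr[v_i<1]=e^{-\alpha_i},\qquad\Pr[v_i=0]=e^{-\alpha_i-3\alpha}.
\]

\begin{Lemma}\label{lem:decode}
There is a fixed decoding rule that recovers all but at most $B/4$ hidden bits from any $\eps$-optimal prices.
\end{Lemma}

\begin{proof}
Round each price up to $\frac12$ or $1$. This does not lower the payment in any block. Indeed, if an item priced above $\frac12$ was bought, then its value is $1$ and no item priced at most $\frac12$ has value $1$, so the new payment is $1$. If the old payment was in $(0,\frac12]$, a sale still occurs, at price at least $\frac12$.

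Fix a block. Let $A$ be its items priced $\frac12$, let $A^*$ be its marked items, and let $h=|A\triangle A^*|$. No sale occurs with probability $e^{-\alpha b-3\alpha|A|}$. The payment is $1$ with probability $e^{-\sum_{i\in A}\alpha_i}-e^{-\alpha b}$. So twice the revenue of the block equals
\[
1-e^{-\alpha b}+\psi(|A|)+e^{-\alpha|A|}\big(e^{\alpha\gamma(b/2-h)}-1\big),
\qquad\text{where }\psi(x)=e^{-\alpha x}-e^{-\alpha b-3\alpha x}.
\]
Since $\psi'(x)=\alpha e^{-\alpha x}(e^{\alpha(b-2x)}-1)$, the function $\psi$ is maximized at $b/2=|A^*|$. At $A=A^*$, the last term is $\Gamma=e^{-\alpha b/2}(e^{\alpha\gamma b/2}-1)\ge\gamma/5$. For general $A$, we use $|A|\ge b/2-h$, convexity of the exponential, $\alpha\le1/b$ and $h\le b$. They bound the last term by
\[
\Gamma e^{\alpha h}(1-2h/b)_+\le\Gamma e^{-h/b}\le\Gamma\big(1-h/(2b)\big).
\]
Thus the block loses at least $\gamma h/(20b)$ compared with $A^*$.

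In each pair, guess that the item with the lower rounded price is marked, breaking ties arbitrarily. Each wrong guess contributes at least one to the $h$ of its block. So there are at most $20b\eps/\gamma=B/4$ wrong guesses.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:sample}]
Suppose a learner succeeds with $N$ samples. The two possible laws of an item give each outcome probability $\Omega(1/b)$, and these probabilities differ by $O(\gamma/b)$. So flipping one hidden bit changes the law of the data by KL divergence $O(N\gamma^2/b)$.

Choose the bits uniformly. If $N\gamma^2/b$ is below a small constant, Pinsker's inequality shows that each guess is wrong with probability at least $0.45$. But Lemma~\ref{lem:decode} bounds the expected fraction of wrong guesses by $1/4+\delta\le0.35$. Hence $N=\Omega(b/\gamma^2)=\Omega(nk/\eps^2)$.

Next compare one bit vector with its complement. The divergence is $O(N\kappa\gamma^2)$. The guesses are within distance $B/4$ of the first vector with probability at least $1-\delta$ in the first case, and at most $\delta$ in the second. By \eqref{eq:info}, $N=\Omega(\log(1/\delta)/(\kappa\gamma^2))=\Omega(k\log(1/\delta)/\eps^2)$.
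\end{proof}

\section{$n^2k^2/\eps^3$ Lower Bound for Query Complexity}\label{sec:query-lower}

We prove Theorem~\ref{thm:lower}, using the perturbed equal-revenue distributions of \cite{PSTW23,TW25}.

\paragraph{The hard instance.}
Let $d=n$ if $k\ge\log_2(1/\eps)$, and $d=k$ otherwise. In both cases of the theorem, $d=\Theta(n)$. Items outside $[d]$ have value $0$. Set
\[
\rho=\frac k{8d},\qquad K=\Big\lfloor\frac k{640\eps}\Big\rfloor,\qquad\eta=\frac1{2K},\qquad z_j=\frac12+j\eta\quad(0\le j\le K).
\]
Since $\eps$ is small, $K$ exceeds a large constant. Let $H_0$ be supported on $\{0,z_0,\dots,z_K\}$, with $\Pr[v\ge z_j]=\rho/(2z_j)$. For $j\in[K]$, obtain $H_j$ by moving the atom at $z_{j-1}$ to $z_j$. Item $i\in[d]$ has law $H_{j_i}$ for a hidden index $j_i\in[K]$.

A query distinguishes $H_j$ from $H_0$ only if its price lies in $C_j=(z_{j-1},z_j]$. There the two success probabilities lie in $[\rho/2,\rho]$ and differ by at most $2\rho\eta$. So their KL divergence, in either direction, is at most $\omega=10\rho\eta^2$. Note that $K/\omega=\Theta(nk^2/\eps^3)$.

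\begin{Lemma}\label{lem:locate}
If $\bp$ is $\eps$-optimal, then $p_i\in C_{j_i}$ for all but at most $d/10$ items $i\in[d]$.
\end{Lemma}

\begin{proof}
Let $X\sim\mathrm{Bin}(d,\rho)$ count the nonzero values. The buyer pays for every affordable item except at most $(X-k)_+$ items of nonzero value. Hence
\[
0\le\sum_ip_i\Pr[v_i\ge p_i]-\rev_{\bD}(\bp)\le\E(X-k)_+ .
\]
The right side is $0$ if $d=k$. Otherwise it is at most $\E4^{X-k}\le4^{-k}e^{3k/8}\le2^{-k}\le\eps$. So $\bp$ maximizes the sum up to $2\eps$. The $i$th summand is at least $\rho/2+\rho\eta/2$ at price $z_{j_i}$, and at most $\rho/2$ outside $C_{j_i}$. Thus at most $4\eps/(\rho\eta)\le d/10$ prices miss their intervals.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose a learner succeeds with a budget of $Q$ queries.

\medskip\noindent\textbf{Reduction to one item.}
Draw the indices $j_i$ independently and uniformly. By Lemma~\ref{lem:locate}, the expected fraction of items in $[d]$ with $p_i\notin C_{j_i}$ is at most $0.1+\delta\le0.2$. At most $d/10$ items receive more than $Q'=10Q/d$ queries. So some fixed item $i$ is priced in $C_{j_i}$ and receives at most $Q'$ queries, with probability at least $0.7$.

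Simulate the other items internally, and stop if item $i$ would exceed $Q'$ queries. This gives a procedure that identifies a uniform $j\in[K]$ from $Q'$ queries to $H_j$, with probability at least $0.7$. It is non-adaptive if the learner is. Let $P_j$ be the law of its transcript under $H_j$, including its internal randomness. Let $\nu_j$ be the expected number of its queries in $C_j$ under $H_0$, so that $\sum_j\nu_j\le Q'$.

\medskip\noindent\textbf{Adaptive learners.}
The chain rule gives $\KL(P_0\|P_j)\le\omega\nu_j$. By Pinsker's inequality and concavity,
\[
0.7\le\frac1K+\frac1K\sum_j\sqrt{\omega\nu_j/2}\le\frac1K+\sqrt{\frac{\omega Q'}{2K}} .
\]
Thus $Q=\Omega(dK/\omega)=\Omega(n^2k^2/\eps^3)$.

\medskip\noindent\textbf{Non-adaptive learners.}
Now the law of the queries does not depend on $j$, so also $\KL(P_j\|P_0)\le\omega\nu_j$. Compare the joint law of $j$ and the transcript with the law in which the transcript is drawn from $P_0$, independently of $j$. The guess is correct with probability at least $0.7$ under the first law and at most $1/K$ under the second. By \eqref{eq:info}, $\omega Q'/K\ge0.7\log K-\log2$. Thus $Q=\Omega(n^2k^2\log(k/\eps)/\eps^3)$.

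\medskip\noindent\textbf{Dependence on $\delta$.}
Return to the original learner, and let $A_j$ be the event that more than half of $p_1,\dots,p_d$ lie in $C_j$. If all $d$ items have law $H_j$, then $A_j$ fails with probability at most $\delta$. If all have law $H_0$, then at least $K-1$ of the disjoint events $A_j$ fail with probability at least $1/2$. For each such $j$, \eqref{eq:info} and the chain rule show that the expected number of queries in $C_j$ under $H_0$ is at least
\[
\frac{\frac12\log(1/\delta)-\log2}{\omega}=\Omega\Big(\frac{\log(1/\delta)}{\omega}\Big).
\]
Summing over $j$ gives $Q=\Omega(nk^2\log(1/\delta)/\eps^3)$. Together with the two previous bounds, this proves the theorem.
\end{proof}

\end{document}
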